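# A pure linear program for the minimum maximum flow degree problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The minimum maximum flow degree problem (MMFDP) asks for an integer flow that brings given demands to a single sink, respects the arc capacities, and minimizes the largest total flow entering and leaving a node. Campêlo and Matias gave a formulation with two integer variables and asked whether the problem can be modeled directly as a linear program. We show that it can. Our program has linear size, its value is the integer optimum, and its optimal face projects onto the convex hull of the optimal flows. We also model the problem as one minimum cost flow problem, and solve it with two maximum flow computations. For uncapacitated networks, we give a linear-size extended formulation of the convex hull of all integer solutions and a linear-time algorithm.

**KEYWORDS.** Minimum maximum flow degree problem. Linear programming. Network flow.

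## 1. Introduction

Consider a network $\mathcal N=(V,A,b,c)$ with $n$ nodes, $m$ arcs, no loops, and capacities $c:A\to\mathbb Z_+\cup\{\infty\}$. One node $t$ is the *sink*. Every other node $v$ has an integer demand $b(v)\ge0$ and is a *source* if $b(v)>0$. The total demand is $B\ge1$, and $b(t)=-B$. For $\phi\in\mathbb R^A$, let $\phi^+(v)$ and $\phi^-(v)$ be the sums of $\phi$ over the arcs leaving and entering $v$.

A *fractional flow* is a vector $\phi$ with $0\le\phi\le c$ and $\phi^+-\phi^-=b$. The integer ones are the *feasible flows*, and their set $\Phi$ is assumed nonempty throughout. The *flow degree* of $v$ is

$$d(v,\phi)=\phi^+(v)+\phi^-(v)=2\phi^+(v)-b(v).\tag{1}$$

Put $\Delta(\phi)=\max_v d(v,\phi)$. The MMFDP asks for an *optimal flow*, that is, a feasible flow attaining $\Delta^*=\min_{\phi\in\Phi}\Delta(\phi)$. We will compare $\Delta^*$ with

$$L=\max_{v\in V}\ell(v),\qquad\text{where }\ \ell(v)=\min_{\phi\in\Phi}d(v,\phi).$$

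Since the sink always has degree at least $B$, we have $B\le L\le\Delta^*$.

As an example, join a source of demand 3 to $t$ by two internally disjoint uncapacitated paths of length two. Either middle node can be avoided, so $L=3$. However, one of them must carry at least two units, and $\Delta^*=4$.

The parameter $\Delta^*$ arose as a lower bound for the flow coloring problem, in which the arcs are uncapacitated [Campêlo et al., 2015]. Matias and Campêlo [2018] computed it with an integer program $F_0$. Campêlo and Matias [2021b] solved the problem by binary search, with $O(\log B)$ maximum flow computations. The closest work to ours is Campêlo and Matias [2021a]. Its main result is a formulation $F_2$ with two integer variables, which is solved by fixing one of them in both possible ways and adding a rounding cut for the other. That paper leaves open whether a direct linear programming (LP) model exists.

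For general networks, Frank and Murota [2023] minimize the largest value of an integer flow on a given arc set in strongly polynomial time, through a Newton–Dinkelbach sequence of maximum flows.

We answer the open question and replace the search by a constant number of maximum flows.

**Theorem 1.** *For every single-sink network as above, the following hold.*

*(a) The linear program $F_3$ of Subsection 2.2 has $2m+2$ variables, $O(n)$ constraints besides bounds, and a $\{0,\pm1\}$ matrix. Its value is $\Delta^*$, its optimal vertices are integer, and its optimal face projects onto the convex hull of the optimal flows.*

*(b) The minimum cost flow problem $F_4$ of Subsection 2.3 has $2n$ nodes, $m+3n$ arcs and costs in $\{0,1,n\}$. Each of its integer optimal solutions gives an optimal flow.*

*(c) One maximum flow computation on $O(n)$ nodes and $O(n+m)$ arcs determines $\Delta^*$, and a second gives an optimal flow. Conversely, the maximum flow problem with finite integer capacities reduces to the MMFDP in linear time.*

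*(d) If all capacities are infinite, then $\operatorname{conv}\{(\phi,k)\in\Phi\times\mathbb Z:k\ge\Delta(\phi)\}$ has an extended formulation of size $O(n+m)$, and an optimal flow can be found in $O(n+m)$ time.*

Running times count arithmetic operations at unit cost. The models are direct: writing them down requires only sums, parities and rounded halves of the demands.

The proofs rest on one observation. Under a degree bound of at least $B+1$, any two nodes other than the sink can together carry the whole demand. Hence only cuts through a single node can be violated. Cuts are counted in a related way for multiroute flows [Kishimoto, 1996].

Section 2 develops the formulations and compares them with $F_0$ and $F_2$. Section 3 gives the algorithms, and Section 4 discusses what remains open.

## 2. LP formulations

We first derive a min–max relation and then use it to justify the models. Standard facts on flows and integral polyhedra can be found in Ahuja et al. [1993] and Schrijver [1986].

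### 2.1. A min–max relation

For an integer $k\ge B$, let $u_k(v)=\lfloor(k+b(v))/2\rfloor\ge0$. By (1), every $\phi\in\Phi$ satisfies

$$d(v,\phi)\le k\iff\phi^+(v)\le u_k(v).\tag{2}$$

Let $f(v)=\min_{\phi\in\Phi}\phi^+(v)=(\ell(v)+b(v))/2$. The fractional flows form an integral polyhedron, so they also satisfy $\phi^+(v)\ge f(v)$.

For $y\in\mathbb R_+^V$, the *split network* $D(y)$ has a node $\sigma$ and two nodes $v',v''$ for each $v\in V$. Its arcs are:

- an arc $(\sigma,v')$ of capacity $b(v)$ for each $v\ne t$;
- a *node arc* $(v',v'')$ of capacity $y(v)$ for each $v\in V$;
- a copy $(v'',w')$ of each arc $(v,w)\in A$, of capacity $c(v,w)$.

A flow from $\sigma$ to $t'$ is determined by its values $\psi\in\mathbb R^A$ on the copies. The vectors that arise are exactly those with

$$0\le\psi\le c,\qquad \psi^+\le y,\qquad 0\le\psi^+(v)-\psi^-(v)\le b(v)\quad\forall v\ne t.\tag{3}$$

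We call them *partial flows within $y$*. The value of $\psi$ is $\psi^-(t)-\psi^+(t)$. It is at most $B$, with equality exactly when $\psi$ is a fractional flow.

Let $\delta(y)$ be $B$ minus the maximum value, and let $P(y)$ be the set of fractional flows with $\phi^+\le y$. Thus $P(y)\neq\emptyset$ if and only if $\delta(y)=0$. For integer $y$, system (3) defines an integral polytope. Therefore $P(y)$ and the set of maximum partial flows within $y$ are integral as well.

A *cut* is a node set $X$ of $D(y)$ that contains $\sigma$, avoids $t'$, and has finite outgoing capacity. Let $C(X)\subseteq V-t$ consist of the nodes whose node arc leaves $X$. Let $r(X)$ be $B$ minus the capacity of the other arcs leaving $X$. Then $r(X)\le B$ is an integer independent of $y$, and the max-flow min-cut theorem gives

$$\delta(y)=\max_X\{r(X)-y(C(X))\}.\tag{4}$$

Denote by $\mu(y)$ the same maximum restricted to cuts with $|C(X)|\ge2$, with $\mu(y)=-\infty$ if there are none.

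**Lemma 1.** *For every $y\in\mathbb R^V_+$,*
$$\delta(y)=\max\Big\{0,\ \max_{v\in V}\big(f(v)-y(v)\big),\ \mu(y)\Big\}.$$

*Proof.* Since $\Phi\ne\emptyset$, every cut with $C(X)=\emptyset$ has $r(X)\le0$. Equality holds for $X=\{\sigma\}$.

Fix $v\in V$ and an integer $a\ge0$. Let $y^a$ equal $a$ at $v$ and $B$ elsewhere. Canceling the cycles of a feasible flow increases no outflow and leaves every outflow at most $B$. Together with the integrality of $P(y^a)$, this shows that $\delta(y^a)=0$ if and only if $a\ge f(v)$.

On the other hand, if $C(X)$ contains a node other than $v$, then $y^a(C(X))\ge B\ge r(X)$. So, by (4), $\delta(y^a)=0$ if and only if $a\ge r(X)$ for every cut with $C(X)=\{v\}$. Hence
$$f(v)=\max\big(\{0\}\cup\{r(X):C(X)=\{v\}\}\big).$$
Now group the cuts in (4) according to whether $|C(X)|$ is $0$, $1$ or larger. The additional terms $-y(v)\le0$ do not affect the maximum. $\square$

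**Proposition 1.** *Let $\eta=\max\{0,\mu(u_B)\}$.*

*(i) We have $\eta\in\{0,1\}$, and $\eta=0$ if $B$ is even.*

*(ii) Some feasible flow satisfies $d(v,\phi)\le\max\{\ell(v),B+1\}$ for all $v\in V$.*

*(iii) We have $\Delta^*=\max\{L,B+\eta\}$ and $\delta(u_B)=\lceil(\Delta^*-B)/2\rceil$.*

*(iv) Suppose that $B\ge2$. If $|C(X)|\ge2$ and $r(X)>u_B(C(X))$, then $B$ is odd, $r(X)=B$, and $C(X)$ consists of two nodes of zero demand.*

*Proof.* On $V-t$ we have $u_B\ge\lfloor B/2\rfloor$. Thus $\mu(u_B)\le B-2\lfloor B/2\rfloor$. As $\eta$ is an integer, (i) follows.

Next let $y=\max\{f,u_{B+1}\}$, taken componentwise. On $V-t$ we have $y\ge\lceil B/2\rceil$, so $\mu(y)\le0$. Lemma 1 gives $\delta(y)=0$, and an integer point of $P(y)$ proves (ii). In particular,
$$L\le\Delta^*\le\max\{L,B+1\}.$$

Since $f(v)-u_B(v)=\lceil(\ell(v)-B)/2\rceil$, Lemma 1 also gives
$$\delta(u_B)=\max\{\lceil(L-B)/2\rceil,\eta\}.\tag{5}$$
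If $L>B$, then $\Delta^*=L$ and the first term in (5) is at least $1\ge\eta$, which proves (iii). If $L=B$, then $\Delta^*\in\{B,B+1\}$ and $\delta(u_B)=\eta$. By (2), $\Delta^*=B$ exactly when $\delta(u_B)=0$. So $\Delta^*=B+\eta$, and (iii) holds again.

Under the hypotheses of (iv), part (i) shows that $B$ is odd, so $B\ge3$. Three nodes in $C(X)$ would give $u_B(C(X))\ge3(B-1)/2\ge B$. A source and another node would give $u_B(C(X))\ge(B+1)/2+(B-1)/2=B$. Both are impossible because $r(X)\le B$. Hence $C(X)$ consists of two nodes of zero demand, $u_B(C(X))=B-1$, and $r(X)=B$. $\square$

Thus the minimum and the maximum in the definition of $\Delta^*$ can be exchanged, apart from one exception.

**Corollary 1.** *Let $B\ge2$. Then $\Delta^*=L$, unless $B$ is odd, $L=B$, and two nodes of zero demand together meet every path of positive-capacity arcs from a source to $t$. In that case $\Delta^*=B+1$.*

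*Proof.* If $\Delta^*\ne L$, then $L=B$ and $\eta=1$, so there is a cut as in (iv). All arcs leaving it, except its two node arcs, have capacity zero. The two nodes therefore meet every such path.

Conversely, if $B$ is odd and such a pair exists, every feasible flow sends at least $(B+1)/2$ units through one of the two nodes. Hence $\Delta^*\ge B+1$, with equality when $L=B$ by (ii). $\square$

### 2.2. Pure linear programming formulation

Let $V_0$ and $V_1$ be the sets of nodes for which $B+b(v)$ is even and odd, respectively. Note that $t\in V_0$. The model $F_3$ has continuous variables $\phi,\psi\in\mathbb R^A$ and $p,q\in\mathbb R$:

$$
\begin{aligned}
\min\ \ & B+p+q &&&&(6)\\
\text{s.t.: }\ &\phi^+(v)-\phi^-(v)=b(v), &&\forall v\in V,&&(7)\\
&\phi^+(v)\le u_B(v)+p, &&\forall v\in V_1,&&(8)\\
&\phi^+(v)\le u_B(v)+q, &&\forall v\in V_0,&&(9)\\
&p-q\le1,&&&&(10)\\
&0\le\psi^+(v)-\psi^-(v)\le b(v), &&\forall v\in V-t,&&(11)\\
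&\psi^+(v)\le u_B(v), &&\forall v\in V,&&(12)\\
&p+\psi^-(t)-\psi^+(t)\ge B,&&&&(13)\\
&0\le\phi\le c,\quad 0\le\psi\le c.&&&&(14)
\end{aligned}
$$

Variables $p$ and $q$ are the extra outflow allowed to the two parity classes. The vector $\psi$ is a partial flow within $u_B$, and (13) requires $p$ to cover the demand that $\psi$ fails to deliver. By Proposition 1(iii), this constraint performs the rounding for which $F_2$ uses integer variables.

**Proposition 2.** *The value of $F_3$ is $\Delta^*$. Its optimal face is an integral polytope, whose projection onto $\phi$ is the convex hull of the optimal flows.*

*Proof.* Let $s=\Delta^*-B$.

*Claim.* Every feasible solution of $F_3$ has $p\ge\lceil s/2\rceil$ and $q\ge\lfloor s/2\rfloor$.

*Proof of the Claim.* Constraints (11)–(14) and Proposition 1(iii) give $p\ge\delta(u_B)=\lceil s/2\rceil$. For $q$ there are two cases:

- If $s$ is odd, then (10) gives $q\ge p-1\ge\lfloor s/2\rfloor$.
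- If $s$ is even, then $\Delta^*=L$, because $\Delta^*\ne L$ forces $s=1$. Choose $v$ with $\ell(v)=B+s$. Then $B+b(v)=2f(v)-s$ is even, so $v\in V_0$. Now (9) gives $q\ge f(v)-u_B(v)=s/2$. $\square$

The objective is therefore at least $B+s$, with equality exactly when $(p,q)=(\lceil s/2\rceil,\lfloor s/2\rfloor)$. Fix these values, which satisfy (10).

The right-hand sides of (8) and (9) become $u_{B+s}(v)$, so the constraints on $\phi$ say that $\phi\in P(u_{\Delta^*})$. By (2) and integrality, this polytope is the convex hull of the optimal flows. Since $p=\delta(u_B)$, the constraints on $\psi$ say that it is a maximum partial flow within $u_B$.

No constraint involves both $\phi$ and $\psi$. The solutions of value $B+s$ thus form the product of two nonempty integral polytopes and an integer point. $\square$

This proves Theorem 1(a).

### 2.3. Minimum cost flow formulation

If the objective value need not equal $\Delta^*$, one flow suffices and the whole feasible region can be made integral. The model $F_4$ is

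$$
\begin{aligned}
\min\ \ &\sum_{v\in V}\big(x^1_v+n\,x^2_v\big)\\
\text{s.t.: }\ &\phi^+-\phi^-=b,\qquad 0\le\phi\le c,\\
&\phi^+(v)=x^0_v+x^1_v+x^2_v, &&\forall v\in V,\\
&0\le x^0_v\le u_B(v),\quad 0\le x^1_v\le u_{B+1}(v)-u_B(v),\quad x^2_v\ge0, &&\forall v\in V.
\end{aligned}
$$

To view it as a minimum cost flow problem, delete $\sigma$ from the split network and place supply $b(v)$ at $v'$. Then replace each node arc by three parallel arcs of costs $0$, $1$ and $n$, carrying $x^0_v$, $x^1_v$ and $x^2_v$. In particular, all vertices of $F_4$ are integer.

**Proposition 3.** *In every integer optimal solution $(\phi,x)$ of $F_4$, the flow $\phi$ is optimal for the MMFDP. Moreover, $d(v,\phi)\le\max\{\ell(v),B+1\}$ for all $v\in V$.*

*Proof.* Let $h(v)=\max\{0,f(v)-u_{B+1}(v)\}$ and $H=\sum_v h(v)$. Every feasible solution has $x^2\ge h$.

The flow of Proposition 1(ii) extends to a solution with $x^2=h$. This solution costs at most $nH+n-1$, because $x^1\le1$ and $x^1_t=0$. An integer solution with $x^2\ne h$ costs at least $nH+n$.

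Hence an integer optimal solution has $x^2=h$, and so $\phi^+\le\max\{f,u_{B+1}\}$. This gives the stated degree bounds and $\Delta(\phi)\le\max\{L,B+1\}$. If $\Delta^*>B$, it follows that $\phi$ is optimal. If $\Delta^*=B$, an optimal flow extends to a solution of cost zero. Then $x^1=x^2=0$, and $\Delta(\phi)\le B$ by (2). $\square$

This proves Theorem 1(b). In the flow obtained, every node of degree above $B+1$ has the least degree it can have in any feasible flow.

### 2.4. Convex hull formulation for uncapacitated networks

In this subsection all capacities are infinite. We describe
$$Q=\operatorname{conv}\{(\phi,k)\in\Phi\times\mathbb Z:k\ge\Delta(\phi)\},$$
so that any linear combination of arc costs and the degree bound can be optimized by one LP.

As in $F_2$, write $k=2z+w$ with $w\in\{0,1\}$. Then $u_k=z+\beta_w$, where $\beta_w(v)=\lfloor(b(v)+w)/2\rfloor$. Let
$$R_w=\{(\phi,z):\phi\text{ is a fractional flow},\ \ \phi^+(v)\le z+\beta_w(v)\ \ \forall v\in V,\ \ z\ge\lceil B/2\rceil\}.$$

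**Lemma 2.** *If all capacities are infinite, then $R_0$ and $R_1$ are integral polyhedra.*

*Proof.* Fix $w$ and write $\beta=\beta_w$. The polyhedron $R_w$ is pointed, so it suffices to consider a vertex $(\phi,z)$. If $z$ is an integer, then $\phi$ is a vertex of $P(u_{2z+w})$ and is integer. Suppose that $z$ is not an integer. In particular, $z>\lceil B/2\rceil$.

View $\phi$ in the split network without $\sigma$, with supply $b(v)$ at $v'$ and flow $\phi^+(v)$ on the node arc of $v$. Call this arc *tight* if $\phi^+(v)=z+\beta(v)$. Call an arc *free* if it is a node arc that is not tight, or a copy carrying positive flow.

Let $K$ be a component of the undirected graph formed by the free arcs on all $2n$ nodes. Let $O_K$ and $I_K$ be the sets of nodes whose node arcs leave and enter $K$, and put $a_K=|O_K|-|I_K|$. These node arcs are tight, and all other arcs crossing the boundary of $K$ carry zero. Flow conservation on $K$ gives

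$$a_Kz=\sum_{v:\,v'\in K}b(v)-\sum_{v\in O_K}\beta(v)+\sum_{v\in I_K}\beta(v).\tag{15}$$

Assume that $t'\notin K$. A node $v\ne t$ contributes $0$, $b(v)$, $b(v)-\beta(v)$ or $\beta(v)$ to the right-hand side. Each of these lies in $[0,b(v)]$. The sink contributes $0$ or $\beta(t)$, and $-\lceil B/2\rceil\le\beta(t)\le0$. Therefore
$$-z<-\lceil B/2\rceil\le a_Kz\le B<2z,$$
so $a_K\in\{0,1\}$. The right-hand side of (15) is an integer and $z$ is not, so $a_K=0$. Since $\sum_Ka_K=0$, this also holds for the component containing $t'$.

Assign $\gamma=1$ to the tight arcs and $\gamma=0$ to the copies with zero flow. The resulting imbalances sum to $a_K=0$ in each component $K$. They can therefore be canceled by signed values on a spanning tree of free arcs in $K$, with zero on the remaining free arcs. This makes $\gamma$ a circulation.

Let $\gamma_A$ be its restriction to the copies. For small $\varepsilon>0$, both points $(\phi\pm\varepsilon\gamma_A,z\pm\varepsilon)$ belong to $R_w$: tight node constraints stay tight, zero flows stay zero, and all other inequalities have slack. This contradicts the choice of a vertex. $\square$

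Every integer $k\ge B+1$ has $\lfloor k/2\rfloor\ge\lceil B/2\rceil$. So $R_0$, $R_1$ and the single level $k=B$ cover all integer solutions. We combine them by the disjunctive construction of Balas [1998]. With $w_0=0$, $w_1=1$ and $w_2=B\bmod2$, the system $F_5$ is

$$
\begin{aligned}
&\phi=\sum_{i=0}^2\phi_i,\qquad k=\sum_{i=0}^2(2z_i+w_i\lambda_i),\qquad\sum_{i=0}^2\lambda_i=1,\\
&\phi_i^+-\phi_i^-=\lambda_ib,\qquad\phi_i\ge0,\qquad\lambda_i\ge0, && i=0,1,2,\\
&\phi_i^+(v)\le z_i+\lambda_i\beta_{w_i}(v), && \forall v\in V,\ i=0,1,2,\\
&z_0\ge\lambda_0\lceil B/2\rceil,\qquad z_1\ge\lambda_1\lceil B/2\rceil,\qquad z_2=\lambda_2\lfloor B/2\rfloor.
\end{aligned}
$$

**Proposition 4.** *If all capacities are infinite, the projection of $F_5$ onto $(\phi,k)$ is $Q$.*

*Proof.* Each point generating $Q$ is obtained by setting one $\lambda_i$ to 1 and the other two blocks of variables to zero. Take $i=2$ if $k=B$, and $i=k\bmod2$ otherwise. Hence the projection contains $Q$.

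Conversely, consider a solution of $F_5$. If $\lambda_i>0$, then $(\phi_i,2z_i+w_i\lambda_i)/\lambda_i\in Q$. This follows from Lemma 2 for $i=0,1$, and from the integrality of $P(u_B)$ for $i=2$.

If $\lambda_i=0$, then $(\phi_i,z_i)$ lies in the recession cone of the nonempty polyhedron $R_0$. The set $Q$ is a polyhedron, being the integer hull of a rational polyhedron, and it contains the image of $R_0$ under $(\phi,z)\mapsto(\phi,2z)$. So $(\phi_i,2z_i)$ lies in the recession cone of $Q$.

Thus $(\phi,k)$ is a convex combination of points of $Q$ plus vectors of its recession cone, and belongs to $Q$. $\square$

Since $F_5$ has size $O(n+m)$, this proves the first assertion of Theorem 1(d).

### 2.5. Previous formulations

Proposition 2 cannot be obtained by dropping integrality from the earlier models. In the example of Section 1, where $\Delta^*=4$, put flow $3/2$ on all four arcs.

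The model $F_0$ minimizes a common upper bound on the degrees, so this flow has value 3 in its relaxation. The model $F_2$ minimizes $2z+w$, for $z\in\mathbb Z$ and $w\in\{0,1\}$, over the fractional flows with
$$\phi^-(v)+\lceil b(v)/2\rceil\le z+w\ \ (b(v)\text{ odd}),\qquad\phi^-(v)+b(v)/2\le z\ \ (b(v)\text{ even}).$$
Its relaxation admits the same flow with $z=3/2$ and $w=1/2$, of value $7/2$.

Without (13), $F_3$ would also admit the value $7/2$. But a partial flow within $u_3$ delivers at most two units, so (13) forces $p\ge1$ and closes the gap.

## 3. Algorithms

If $B=1$, a path from the source to $t$ with the fewest arcs, all of positive capacity, is optimal. Its maximum degree is 1 if it is a single arc and 2 otherwise. We therefore assume that $B\ge2$.

### 3.1. General capacities

Proposition 1(iii) shows that $\delta(u_B)$ determines $\Delta^*$ to within one unit. A small perturbation recovers the parity. Let $\hat y$ equal $u_B$ on $V_0$ and $u_B+\frac14$ on $V_1$. The algorithm is:

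1. compute $\delta(\hat y)$ by a maximum flow in $D(\hat y)$, and set $k=B+\lfloor2\delta(\hat y)\rfloor$;
2. return an integer maximum flow of $D(u_k)$.

Multiplying by 4 makes the finite capacities in step 1 integer.

**Proposition 5.** *For $B\ge2$, step 1 gives $k=\Delta^*$, and step 2 returns an optimal flow.*

*Proof.* The quantity $2(f(v)-\hat y(v))$ equals $\ell(v)-B$ on $V_0$ and $\ell(v)-B+\frac12$ on $V_1$. Its floor is $\ell(v)-B$ in both cases.

Consider a cut with $|C(X)|\ge2$. If $r(X)\le u_B(C(X))$, then also $r(X)\le\hat y(C(X))$. Otherwise Proposition 1(iv) applies. The two nodes of $C(X)$ then lie in $V_1$, and
$$r(X)-\hat y(C(X))=B-(B-1)-\tfrac12=\tfrac12.$$
Hence $\max\{0,\mu(\hat y)\}=\eta/2$. Lemma 1 and Proposition 1(iii) now give
$$\lfloor2\delta(\hat y)\rfloor=\max\{L-B,\eta\}=\Delta^*-B.$$
The flow of step 2 therefore has value $B$, and it is optimal by (2). $\square$

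Every maximum flow bound thus carries over to the MMFDP. For instance, connected instances are solved in $O(nm)$ time using Orlin [2013] together with King et al. [1994]. The converse also holds.

**Proposition 6.** *The maximum flow problem with finite integer capacities reduces to the MMFDP in linear time.*

*Proof.* Take an instance with source $a$, sink $t$, total capacity $U$ and maximum value $\nu\le U$. Add a node $g$ and uncapacitated arcs $(a,g)$ and $(g,t)$. Make $a$ the only source, with demand $B=2U+2$.

Every feasible flow sends at least $B-\nu$ units through $g$, so $\Delta^*\ge2(B-\nu)>B$. Now take an acyclic integer maximum flow of the original instance and add $B-\nu$ units through $g$. The degrees are $2(B-\nu)$ at $g$, $B$ at $a$ and $t$, and at most $U$ elsewhere. Thus $\Delta^*=2(B-\nu)$, and every optimal flow restricts to a maximum flow of the original instance. $\square$

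This completes the proof of Theorem 1(c).

### 3.2. Uncapacitated networks

Let all capacities be infinite. Delete the nodes that cannot reach $t$. They include no source and are unused by acyclic feasible flows, so $\Delta^*$ does not change.

A node $v$ *dominates* $x$ if every path from $x$ to $t$ contains $v$. This is the ancestor relation of a tree $T$ rooted at $t$, where each node counts as its own ancestor. We use the following result, stated for the reversed digraph.

**Low-high orders** [Georgiadis and Tarjan, 2016]. *In $O(n+m)$ time one can compute $T$ and a depth-first preorder $<$ of $T$ with the following property. Every $v\ne t$ has an arc to its parent in $T$, or has arcs to two nodes $\mathrm{lo}(v)<v<\mathrm{hi}(v)$ such that $\mathrm{hi}(v)$ is not a descendant of $v$.*

In the first case, let both $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the parent of $v$. The map $\mathrm{lo}$ moves strictly backward in preorder, and $\mathrm{hi}$ moves strictly forward in the corresponding postorder. Iterating them from any node therefore gives two simple paths to $t$, its *low path* and its *high path*.

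The next property is also due to Georgiadis and Tarjan. We include its short proof.

**Lemma 3.** *Let $x_1\le x_2$. A node $v$ on both the low path of $x_1$ and the high path of $x_2$ dominates $x_1$ and $x_2$.*

*Proof.* In preorder we have $v\le x_1\le x_2$, and in postorder $v$ does not precede $x_2$. So $v$ is an ancestor of $x_2$. The descendants of $v$ form an interval of the preorder that contains $v$ and $x_2$, and hence $x_1$. $\square$

For $v\ne t$, let $W(v)$ be the total demand of the nodes dominated by $v$. The algorithm is:

1. set $k=\max\{B,\ \max_{v\ne t}(2W(v)-b(v))\}$;
2. order the $B$ units of demand by the preorder of their sources, and form $\phi$ by sending the first $\lfloor B/2\rfloor$ along low paths and the others along high paths;
3. if $B$ is even, return $\phi$;
4. otherwise, obtain $\psi$ from $\phi$ by removing one unit sent along a high path, and search for an augmenting path for $\psi$ in $D(u_k)$; return the augmented flow if there is such a path, and $\phi$ if there is none.

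**Proposition 7.** *If all capacities are infinite, this algorithm finds an optimal flow in $O(n+m)$ time.*

*Proof.* Every feasible flow has outflow at least $W(v)$ at $v\ne t$, so $k\le\Delta^*$. The definition of $k$ also gives, for $v\ne t$,

$$u_k(v)\ge\max\{W(v),\lfloor B/2\rfloor\},\qquad u_{k+1}(v)\ge\max\{W(v),\lceil B/2\rceil\}.\tag{16}$$

If $v\ne t$ is used only by low units or only by high units, then $\phi^+(v)\le\lceil B/2\rceil$. If it is used by both kinds, pair any unit using it with a unit of the other kind using it. Lemma 3 shows that $v$ dominates the sources of both, so $\phi^+(v)\le W(v)$. Also $\phi^+(t)=0$. By (16), $\Delta(\phi)\le k+1$, and $\Delta(\phi)\le k$ if $B$ is even. This justifies step 3.

If $B$ is odd, then $\psi$ has $\lfloor B/2\rfloor$ units of each kind. The same argument shows that it is a partial flow within $u_k$, of value $B-1$. An augmenting path yields a feasible flow of maximum degree at most $k$, which is optimal. If no such path exists, then $\delta(u_k)>0$. In that case $\Delta^*\ge k+1$, and $\phi$ is optimal.

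The units need not be handled individually. One scan of the sources gives the amount that each sends along its two paths. The low flow is accumulated in reverse preorder, and the high flow and $W$ in postorder. Step 4 needs one graph search. The total time is $O(n+m)$. $\square$

This completes the proof of Theorem 1.

## 4. Concluding remarks

The MMFDP has a direct linear-size LP model, which answers the question of Campêlo and Matias [2021a]. With general capacities it has the same complexity as maximum flow. On the uncapacitated networks that arise in flow coloring it is solvable in linear time. These comparisons are theoretical, and we report no computational experiments.

Two restrictions remain. Our description of the full convex hull requires infinite capacities; with finite capacities we describe only the hull of the optimal flows. The arguments also use the single sink, through the bound $\Delta^*\ge B$. For a variant with several sinks, cuts through many nodes can be decisive, and we do not know an equally direct LP model.
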